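\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Tight Complexity of Average-Smooth Nonconvex Finite Sums\\ in Dimension Eleven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical guarantees of restarted conjugate gradients rely on the dimension being finite. The lower bounds that match SARAH-type methods on nonconvex finite sums let the dimension grow as the tolerance shrinks, so they leave room for faster methods when the number of variables is fixed. We rule this out in the worst case for every dimension $d\ge 11$. For an $L$-average smooth sum of $n$ functions on $\R^d$ with initial gap $\Delta$, and for $\epsilon^2$ below a constant multiple of $L\Delta$, every randomized algorithm needs $\Omega(n+\sqrt n L\Delta\epsilon^{-2})$ component queries to find an $\epsilon$-stationary point. This holds even if a query returns the value and all derivatives, and it matches ProxSARAH up to a constant factor. The same construction shows that gradient descent and regularized higher-order methods have optimal worst-case rates for $d\ge11$. For $d\ge21$ and small $\epsilon$, it gives the tight stochastic lower bounds $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under additional mean-squared smoothness. Some restriction on $d$ is necessary: for $d\le3$ we give a randomized method that uses $\widetilde{\mathcal O}(\epsilon^{-3/2})$ full evaluations in expectation.
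\end{abstract}

\section{Introduction}
We study the oracle complexity of the nonconvex composite problem
\begin{equation}\label{problem}
\min_{w\in\R^d}\Big\{P(w)=f(w)+\varphi(w)=\frac1n\sum_{i=1}^n f_i(w)+\varphi(w)\Big\},
\end{equation}
where the $f_i$ are smooth and $\varphi$ is proper, closed and convex. The dimension $d$ is fixed, while $n$ and the inverse tolerance $1/\epsilon$ may be arbitrarily large. Our hard instances have $\varphi=0$. The gradient mapping then equals $\nabla f$ for every step size, so the lower bounds apply to the composite class under its usual stationarity criterion. We write $L$ for the smoothness constant and $\Delta$ for a bound on the initial gap.

\subsection{Stochastic First-Order Methods and Their Lower Bounds}
The recursive estimator SARAH (Nguyen et al., 2017 \cite{sarah}) underlies SPIDER (Fang et al., 2018 \cite{spider}), ProxSARAH (Pham et al., 2020 \cite{proxsarah}) and PAGE (Li et al., 2021 \cite{page}). Under average smoothness, these methods find an $\epsilon$-stationary point with $\mathcal O(n+\sqrt nL\Delta\epsilon^{-2})$ component gradients. ProxSARAH allows a general $\varphi$.

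Carmon et al. (2020) \cite{carmon} proved that $L\Delta\epsilon^{-2}$ is the optimal order for a single function. Their chain construction was extended to finite sums by Fang et al. (2018) \cite{spider} and Zhou and Gu (2019) \cite{zhougu}, and to expectation objectives by Arjevani et al. (2023) \cite{arjevani}. Peng et al. (2026) \cite{peng} recently closed the finite-sum gap under individual smoothness. All of these results take the worst case over the dimension. A chain hides each step in a new direction, so it needs at least as many variables as steps.

\subsection{Stationary Points in Low Dimension}
Much less is known for fixed $d$. Cartis et al. (2010) \cite{cgt} gave low-dimensional examples on which particular deterministic methods are slow. On the unit cube, Vavasis (1993) \cite{vavasis} and Bubeck and Mikulincer (2020) \cite{bm} showed that gradient descent can be beaten in every fixed dimension. For unconstrained problems with access to values and derivatives, $\mathcal O(\log(1/\epsilon))$ queries suffice when $d=1$ (Chewi et al., 2023 \cite{chewi}). When $d=2$, the deterministic complexity is $\Theta(\epsilon^{-1})$ (Hollender and Zampetakis, 2023 \cite{hz}). We know of no earlier lower bound of order $\epsilon^{-2}$ in a fixed dimension against algorithms that see function values, even for $n=1$.

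\subsection{Motivation}
Wang and Peng (2023) \cite{wangpeng} combined SARAH with conjugate directions, a line search and a deterministic restart. They were motivated in part by the $d$-step quadratic convergence of restarted conjugate gradients, and they observed gains over ProxSARAH. Two of their data sets have $d\le300$ and $n>30{,}000$. High-dimensional lower bounds do not exclude a theoretical gain in this regime. For convex problems, for instance, a fixed dimension makes the dependence on $\epsilon$ logarithmic.

This raises the question of whether conjugacy, line searches, restarts or any other device can turn a fixed dimension into a better worst-case rate for (\ref{problem}). We show that under average smoothness the answer is no once $d\ge11$. There is no conflict with the analysis in \cite{wangpeng}, which also assumes that the norm of the estimator contracts at every step. Our result shows that any improvement in the order of complexity needs an extra assumption.

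Our contributions are listed below and compared with earlier bounds in Table \ref{table1}.
\begin{enumerate}
\item[(a)] For $d\ge11$, all $n\ge1$ and small $\epsilon$, we prove the tight bound $\Omega(n+\sqrt nL\Delta\epsilon^{-2})$ for randomized algorithms under average smoothness (Theorem \ref{thm:main}).
\item[(b)] For $d\ge11$ and small $\epsilon$, we prove the tight bound $\Omega(\epsilon^{-(q+1)/q})$ for a single function with Lipschitz $q$-th derivative (Theorem \ref{thm:order}).
\item[(c)] For $d\ge21$ and small $\epsilon$, we prove the tight bounds $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ for expectation objectives with bounded gradient variance, without and with mean-squared smoothness respectively (Theorem \ref{thm:stoch}).
\item[(d)] For $d\le3$ and $\varphi=0$, we give an algorithm that beats the bound in (a) when $n$ is fixed and $\epsilon\to0$ (Theorem \ref{thm:three}).
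\end{enumerate}
Dimensions $4$ to $10$ remain open. The constants in the lower bounds are extremely small, so the results concern orders of growth.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Problem class & Optimal order & Unbounded $d$ & This paper\\ \hline
Average-smooth finite sum & $n+\sqrt n\,\epsilon^{-2}$ & \cite{spider,zhougu,peng} & $d\ge11$\\
Lipschitz gradient & $\epsilon^{-2}$ & \cite{carmon} & $d\ge11$\\
Lipschitz $q$-th derivative & $\epsilon^{-(q+1)/q}$ & \cite{carmon} & $d\ge11$\\
Bounded variance & $\epsilon^{-4}$ & \cite{arjevani} & $d\ge21$\\
Bounded variance, mean-squared smooth & $\epsilon^{-3}$ & \cite{arjevani} & $d\ge21$\\ \hline
\end{tabular}
\caption{Lower bounds for finding an $\epsilon$-stationary point on $\R^d$ for small $\epsilon$. Smoothness constants, the variance and the initial gap are suppressed.}
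\label{table1}
\end{table}

\section{Preliminaries}
\subsection{Oracle Model}
A query is a pair $(i,w)$. The oracle returns the value and all derivatives of $f_i$ at $w$. An algorithm chooses its queries and its output $\hat w$ as measurable functions of a random seed and the earlier answers. Its memory, arithmetic and query locations are unrestricted. A point $w$ is \emph{$\epsilon$-stationary} if $\|\nabla f(w)\|\le\epsilon$.

\subsection{Fundamental Assumptions}
\textbf{Assumption 1} ($L$-average smoothness). For all $w,w'\in\R^d$,
\begin{equation}\label{avg}
\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2 .
\end{equation}
By integration along the segment and Jensen's inequality, (\ref{avg}) holds if $\frac1n\sum_i\|\nabla^2f_i(w)\|^2\le L^2$ for all $w$.

\medskip\noindent
\textbf{Assumption 2} (Bounded gap). $f(0)-\inf f\le\Delta$.

\subsection{Bumps, Scales and Levels}
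Fix an integer $m\ge5$. We work in dimension $2m+1$ and write $x=(t,y)$, with a \emph{time} coordinate $t\in\R$ and $y\in\R^{2m}$. The first $m$ and the last $m$ coordinates of $y$ form two \emph{registers}.

Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'>0$ on $(0,1)$. For $u\in\R^{2m}$, put
\[
X(u)=\prod_{i=1}^{2m}\theta(2-|u_i|),\qquad \rho(u)=\sqrt{1+\|u\|^2}.
\]
Then $X(u)=1$ if $\|u\|_\infty\le1$, and $X(u)=0$ if $\|u\|_\infty\ge2$. The gradient of $X$ is nonzero wherever $0<X<1$. By compactness, there is $c_1>0$ such that
\begin{equation}\label{wall}
\|\nabla X(u)\|\ge c_1\quad\text{whenever}\quad \tfrac18\le X(u)\le\tfrac38 .
\end{equation}

Define scales and durations by
\[
R_{k+1}=R_k^{7/5},\qquad \tau_k=16m\|\theta'\|_\infty R_{k+1},
\]
where $R_0=R_0(m)$ is so large that
\begin{equation}\label{base}
10^4\cdot16^m\sum_{k\ge0}(k+1)R_k^{-0.02}\le1 .
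\end{equation}
In particular, $R_{k+1}\ge100R_k$. Note also that $R_{k+2}=R_k^{1.96}$. Below, $C$ and $c$ denote positive constants that depend only on $m$.

Next, define words over the positive integers. Let $W_0$ be empty, with length $N_0=0$. For $k\ge1$, let $W_k$ consist of $\lceil R_k^{1.98}/(N_{k-1}+1)\rceil$ copies of the word $(W_{k-1},k)$. Its length satisfies
\[
R_k^{1.98}\le N_k\le2R_k^{1.98}.
\]
Each $W_k$ is a prefix of $W_{k+1}$, so these words define an infinite sequence of \emph{levels} $l_1,l_2,\dots$. The definition gives the following properties.
\begin{enumerate}
\item[(S1)] An entry $k$ is followed by $1$ or by $k+1$. An entry $k\ge2$ is immediately preceded by $1,2,\dots,k-1$.
\item[(S2)] Every maximal run of entries that are at most $k$ is a copy of $W_k$.
\item[(S3)] For $k\ge2$, at most $J/N_{k-1}$ of the first $J$ entries equal $k$.
\end{enumerate}

\section{The Hard Function}\label{sec:construction}
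The function is a valley along a random path, cut into a background that slopes back toward the origin. Hiding a random path is the classical method for lower bounds in local search (Aldous, 1983 \cite{aldous}; Aaronson, 2006 \cite{aaronson}). Zhang (2006) \cite{zhang} used part of the space as a clock, and smooth valleys along hidden paths appear in \cite{vavasis,bm,hz}.

Smoothness creates an obstacle. With bounded curvature, a valley of depth $H$ has width at least of order $\sqrt H$, so an algorithm can follow its walls in long strides. We therefore separate the part of the valley that holds the depth from the part that shows the way.

The accumulated depth is stored in motionless wells, called \emph{locks}. A lock is wide in the register that will change next at its scale, so it does not reveal that change. It is narrow in the other register, so it is hard to find by sampling. Only a shallower and narrower well, the \emph{guide}, moves with the path. Depth is passed from one well to another under a temporary cone, the \emph{funnel}, whose slope prevents stationary points from forming. This arrangement is repeated at all scales $R_k$, using the same two registers.

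\paragraph{The path.} The path is $\gamma(t)=\sum_{k\ge1}z_k(t)$, where $z_k(t)\in[0,R_{k+1}/2]^{2m}$ and all $z_k$ start at zero. It changes only during moves. A \emph{move of level $k$} occupies an interval $[t_0,t_0+\tau_k]$ and acts on one register of $z_k$. Successive moves of level $k$ alternate between the registers. The move draws a fresh \emph{secret}, uniform on $[0,R_{k+1}/2]^m$. It slides the register along the segment from its old value to the secret, with parameter $\theta((t-t_0)/\tau_k)$. Hence $\|\gamma'\|\le1$. We denote the secret of the $j$-th move by $s_j$.

\paragraph{The terms.} Each term has a \emph{rank} $k$. Let $\bar\gamma$ be the position of the path when the term is created. For $k\ge1$, let $D$ be the diagonal matrix with entries $R_k$ on the register used by the latest move of level $k$ before that time, and $R_{k+1}$ on the other register. The three kinds of terms are
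\begin{align*}
\text{guide:}\quad & a(t)\,X\big((y-\gamma(t))/R_k\big), && a'(t)=4,\\
\text{lock:}\quad & a\,X\big(D^{-1}(y-\bar\gamma)\big), && a\text{ constant},\\
\text{funnel:}\quad & \big(4mR_{k+1}-\rho(y-\bar\gamma)\big)\,X\big(D^{-1}(y-\bar\gamma)/2\big).
\end{align*}
We call $a$ the \emph{amplitude}. The first factor of a funnel is positive on the support of the second.

To \emph{switch a term on} in a window $[t_0,t_0+\tau_k]$, we multiply it by $\theta((t-t_0)/\tau_k)$. To \emph{switch it off}, we multiply it by $1-\theta((t-t_0)/\tau_k)$. A term is \emph{alive} at time $t$ if its switching factors are nonzero there.

\paragraph{Handovers.} A \emph{handover of level $k$} consists of three consecutive windows of length $\tau_k$. A funnel of rank $k$ is switched on in the first window and off in the third. In the middle window, the current guide is switched off, together with the lock of rank $k$ if there is one. Let $a^*$ be the sum of their amplitudes at the start of that window. In the same window we switch on new terms as follows.
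\begin{itemize}
\item An \emph{upward} handover creates a guide of rank $k$ with initial amplitude $a^*$.
\item A \emph{downward} handover creates a guide of rank $k-1$ with initial amplitude $R_{k-1}$, and a lock of rank $k$ with amplitude $a^*-R_{k-1}$.
\end{itemize}
Both guides grow at rate $4$. The old and the new amplitudes therefore have the same sum throughout the middle window.

\begin{algorithm}[ht]
\caption{Schedule of the hard function}\label{alg1}
\begin{algorithmic}[1]
\Require number of moves $J$
\State Create a guide of rank $0$ with amplitude $R_0+4t$ and switching factor $\theta(t+1)$
\State Starting at $t=1$, place the following operations one after another in time
\For{$j=1,\dots,J$}
\State Perform a move of level $l_j$, ending at time $t_j$
\If{$j<J$ and $l_{j+1}=l_j+1$}
\State Perform an upward handover of level $l_j$
\ElsIf{$j<J$}
\State Perform downward handovers of levels $l_j,l_j-1,\dots,1$
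\EndIf
\EndFor
\State For $t\ge t_J$, keep all remaining terms and let the guide grow at rate $4(1-\theta(t-t_J))$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg1} produces finitely many terms $g$. Their times and amplitudes are deterministic, and only their centers are random. The first guide has \emph{index} $1$. A term created between moves $j-1$ and $j$ has index $j(g)=j$, and depends only on $s_1,\dots,s_j$. We write $k(g)$ for the rank of $g$, and $g_\star$ for the last guide, which has index $J$. Each term is $C^\infty$, and all its derivatives vanish wherever the term itself vanishes.

With $\eta=1/(4mR_0)$, define
\begin{equation}\label{F}
B(t,y)=t+\int_0^{\eta\rho(y)+1-2t}\theta(u)\,du,\qquad F=B-\sum_g g .
\end{equation}

\section{Complexity Analysis}
\subsection{Properties of the Hard Function}
The following three lemmas hold for every choice of the secrets. Their constants do not depend on $J$.

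\begin{lemma}\label{lem:schedule}
The schedule has the following properties.
\begin{enumerate}
\item[(i)] $t_J\le CJ$.
\item[(ii)] At any time, at most one funnel and at most four other terms of each rank are alive.
\item[(iii)] A live guide or lock of rank $k$ has amplitude in $(0,CR_k^{1.98}]$. For $t\ge0$, a live guide of rank $k$ has amplitude at least $R_k$.
\item[(iv)] The factor $X$ of a live guide or lock equals $1$ when $\|y-\gamma(t)\|\le1$.
\item[(v)] If $t\ge1$ and some term is nonzero at $(t,y)$, then $\nabla B(t,y)=(1,0)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
We have $F(0)-\inf F\le C_0J$ and $\|\nabla g\|\le CR_{k(g)}^{0.98}$. For every $q\ge2$, there is a constant $C_q$ such that
\[
\|\nabla^qB(x)\|+\sum_g\|\nabla^qg(x)\|\le C_q\qquad\text{for all }x.
\]
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:schedule} and \ref{lem:smooth}] See Appendix A.\end{proof}

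\begin{lemma}\label{lem:gradient}
There is $c_0>0$ such that $\|\nabla F(x)\|\ge c_0$ whenever $g_\star(x)=0$.
\end{lemma}
\begin{proof} See Appendix B.\end{proof}

\subsection{A Hiding Lemma}
We now distribute the terms among the components at random. Random masking of a chain is due to Arjevani et al. (2023) \cite{arjevani}, and random ownership of its links is used, for example, by Zhou (2026) \cite{zhou}. The additional difficulty here is that the smallest secrets can be guessed with constant probability. We cannot exclude lucky guesses, so we bound the total progress they bring.

\begin{lemma}\label{lem:hiding}
Let $J\ge8$, $p\in(0,1]$ and $0\le\nu\le 2m/5-2$. For $i$ in a finite or countable set, let
\[
F_i=B-\sum_g\omega_{ig}\,g .
\]
Suppose that the random vectors $(\omega_{ig})_i$, one for each $g$, are independent of one another and of the secrets, and that
\[
\Prob(\omega_{ig}\ne0)\le p\max\{1,R_{k(g)}/R_1\}^{\nu}.
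\]
If a randomized algorithm makes at most $J/(400p)$ queries to the $F_i$, then its output $\hat x$ satisfies $\Prob(g_\star(\hat x)\ne0)\le1/10$.
\end{lemma}
\begin{proof} See Appendix C.\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d\ge11$, $n\ge1$, $L,\Delta>0$ and $0<\epsilon\le\sqrt{cL\Delta}$. Consider any randomized algorithm that makes at most
\[
c\Big(n+\frac{\sqrt n\,L\Delta}{\epsilon^2}\Big)
\]
queries. Then there are $C^\infty$ functions $f_1,\dots,f_n$ on $\R^d$ satisfying Assumptions 1 and 2 for which $\Prob(\|\nabla f(\hat w)\|\ge2\epsilon)\ge9/10$.
\end{theorem}

\begin{proof}
It suffices to treat $d=11$, since the functions may ignore additional coordinates. Take $m=5$. Give each term $g$ an independent, uniformly distributed owner $o_g\in\{1,\dots,n\}$. Set $\omega_{ig}=n$ if $i=o_g$, and $\omega_{ig}=0$ otherwise. Then $\frac1n\sum_iF_i=F$, and Lemma \ref{lem:hiding} applies with $p=1/n$ and $\nu=0$. By Minkowski's inequality and Lemma \ref{lem:smooth},
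\[
\Big(\frac1n\sum_i\|\nabla^2F_i\|^2\Big)^{1/2}\le\|\nabla^2B\|+\sqrt n\sum_g\|\nabla^2g\|\le C_2\sqrt n .
\]
Rescale by
\begin{equation}\label{scale}
f_i(w)=A\lambda F_i(w/\lambda),\qquad A=\frac{2\epsilon}{c_0},\qquad J=\Big\lfloor\frac{\Delta}{C_0A\lambda}\Big\rfloor,
\end{equation}
with $\lambda=C_2\sqrt nA/L$.

Suppose first that $J\ge8$. Assumptions 1 and 2 hold, and $J$ is of order $L\Delta/(\sqrt n\epsilon^2)$. By Lemmas \ref{lem:gradient} and \ref{lem:hiding}, an algorithm with at most $nJ/400$ queries has $\|\nabla f(\hat w)\|\ge2\epsilon$ with probability at least $9/10$. This probability includes the random instance, so the bound also holds for some fixed instance. Moreover, $nJ$ is at least a constant multiple of $n+\sqrt nL\Delta\epsilon^{-2}$.

If $J<8$, then $\sqrt nL\Delta\epsilon^{-2}\le Cn$, and it is enough to prove a bound of order $n$. Let $o$ be a uniform index, and let $v$ be independent and uniform on $\{\pm e_1,\dots,\pm e_{11}\}$. Take
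\[
f_i(w)=\tfrac L2\|w\|^2-n\,\mathbf 1_{\{i=o\}}\sqrt{L\Delta}\,\langle v,w\rangle .
\]
Both assumptions hold. Run the algorithm with all components replaced by $\frac L2\|w\|^2$. If it makes at most $n/20$ queries, it queries the index $o$ with probability at most $1/20$. Otherwise this run agrees with the true one. Since $8\epsilon^2\le L\Delta$ for small $c$, its output satisfies $\|L\hat w-\sqrt{L\Delta}\,v\|<2\epsilon$ for at most one $v$. Hence $\Prob(\|\nabla f(\hat w)\|<2\epsilon)\le1/20+1/22<1/10$.
\end{proof}

The conclusion implies $\E\|\nabla f(\hat w)\|^2>\epsilon^2$. Conversely, under Assumptions 1 and 2, the methods of \cite{proxsarah,page} achieve $\E\|\nabla f(\hat w)\|^2\le\epsilon^2$ with $\mathcal O(n+\sqrt nL\Delta\epsilon^{-2})$ component gradients. In the range of Theorem \ref{thm:main}, the complexity is therefore $\Theta(n+\sqrt nL\Delta\epsilon^{-2})$ in each dimension $d\ge11$. The case $n=1$ says that gradient descent is optimal in these dimensions.

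\paragraph{Further Discussion on Higher-Order Smoothness.} Lemma \ref{lem:smooth} bounds the derivatives of every order $q\ge2$, so the same function is hard in smoother classes.

\begin{theorem}\label{thm:order}
For each integer $q\ge1$, there is $\kappa_q>0$ with the following property. Let $d\ge11$ and $L_q,\Delta,\epsilon>0$, and suppose that $T_q=\Delta L_q^{1/q}\epsilon^{-(q+1)/q}\ge1/\kappa_q$. For every randomized algorithm with at most $\kappa_qT_q$ queries, there is a $C^\infty$ function $f$ on $\R^d$ with $L_q$-Lipschitz $q$-th derivative that satisfies Assumption 2 and $\Prob(\|\nabla f(\hat w)\|\ge2\epsilon)\ge9/10$.
\end{theorem}
\begin{proof}
Use (\ref{scale}) with $n=1$, $m=5$ and $\lambda=(C_{q+1}A/L_q)^{1/q}$. Then $\|\nabla^{q+1}f\|\le L_q$, and $J$ is of order $T_q$. For small $\kappa_q$ we have $J\ge8$. Apply Lemmas \ref{lem:gradient} and \ref{lem:hiding} with $p=1$ and $\nu=0$.
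\end{proof}

Regularized methods of order $q$ need $\mathcal O(T_q)$ queries (Birgin et al., 2017 \cite{birgin}), so this bound is tight as well.

\paragraph{Further Discussion on Expectation Objectives.} Now let $f(w)=\E f(w;\xi)$ and $\nabla f(w)=\E\nabla f(w;\xi)$, with
\begin{equation}\label{variance}
\E\|\nabla f(w;\xi)-\nabla f(w)\|^2\le\sigma^2\qquad\text{for all }w.
\end{equation}
The algorithm queries $f_i=f(\cdot\,;\xi_i)$ for independent samples $\xi_1,\xi_2,\dots$, which it sees only through the oracle. It may query the same sample repeatedly.

\begin{theorem}\label{thm:stoch}
There is an absolute constant $c>0$ with the following property. Let $d\ge21$ and $0<\epsilon\le c\sigma$. In each case below, for every randomized algorithm with at most $N$ queries, there is an instance of the stated class that satisfies (\ref{variance}), Assumption 2 and $\Prob(\|\nabla f(\hat w)\|\ge2\epsilon)\ge9/10$.
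\begin{enumerate}
\item[(i)] The gradient $\nabla f$ is $L$-Lipschitz, $\epsilon^2\le cL\Delta$, and $N=cL\Delta\sigma^2\epsilon^{-4}$.
\item[(ii)] $\E\|\nabla f(w;\xi)-\nabla f(w';\xi)\|^2\le L^2\|w-w'\|^2$ for all $w,w'$, $\epsilon\sigma\le cL\Delta$, and $N=cL\Delta\sigma\epsilon^{-3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $m=10$ and $\nu=2$. For $p\in(0,1]$, put $p_g=\min\{1,\,p\max\{1,R_{k(g)}/R_1\}^2\}$. A sample $\xi$ consists of independent weights $\omega_g$, equal to $1/p_g$ with probability $p_g$ and to $0$ otherwise. Then $F(\cdot\,;\xi)=B-\sum_g\omega_gg$ has mean $F$. By Lemmas \ref{lem:schedule}(ii) and \ref{lem:smooth}, the variance of its gradient is
\[
\sum_g\Big(\frac1{p_g}-1\Big)\|\nabla g\|^2\le\frac Cp\sum_{k\ge0}R_k^{1.96-2}\le\frac{C'}p .
\]
Minkowski's inequality gives $(\E\|\nabla^2F(x;\xi)\|^2)^{1/2}\le C_2/\sqrt p$.

Rescale as in (\ref{scale}) and set $p=C'A^2/\sigma^2$, which is at most $1$ for small $c$. Then (\ref{variance}) holds. In case (i), take $\lambda=C_2A/L$, so that $J$ is of order $L\Delta\epsilon^{-2}$. In case (ii), take $\lambda=C_2A/(L\sqrt p)$, so that $J$ is of order $L\Delta/(\epsilon\sigma)$. In both cases $J\ge8$ and $N\le J/(400p)$ for small $c$. Apply Lemmas \ref{lem:gradient} and \ref{lem:hiding}, and fix the secrets by averaging.
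\end{proof}

These orders are attained by SGD (Ghadimi and Lan, 2013 \cite{gl}) and by SPIDER \cite{spider}, respectively.

\section{A Faster Method in Three Dimensions}
We now show that the bound of Theorem \ref{thm:main} fails for $d\le3$. The method combines random sampling followed by local search, as in Aldous (1983) \cite{aldous}, with the trapping idea of \cite{bm,hz}.

We may assume $d=3$. Replacing $f$ by $x\mapsto L\epsilon^{-2}f(\epsilon x/L)$, we may also assume $L=\epsilon=1$, with initial gap at most $T=L\Delta\epsilon^{-2}$. For $i\ge0$, put
\[
H_i=4^{i-1},\qquad \lambda_i=\frac1{4i+4},\qquad S_i(x)=\{z:\ f(z)+\lambda_i\|z-x\|\le f(x)\}.
\]
Call a set $\Omega\ni x$ an \emph{$i$-trap for $x$} if every continuous path in $S_i(x)$ that starts in $\Omega$ stays in $\Omega$. Given such a trap, Algorithm \ref{alg2} either halts the whole computation at a $1$-stationary point, or returns a point $z$ with
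\begin{equation}\label{contract}
z\in\Omega,\qquad f(z)+\lambda_i\|z-x\|\le f(x)-H_i .
\end{equation}
All traps that arise are explicitly known sets, so testing membership costs no queries.

\begin{algorithm}[ht]
\caption{$\mathrm{Descend}(i,x,\Omega)$}\label{alg2}
\begin{algorithmic}[1]
\If{$i=0$}
\State If $\|\nabla f(x)\|\le1$, halt with output $x$; otherwise return $x-\nabla f(x)/\|\nabla f(x)\|$
\EndIf
\State Set $\phi(z)=f(z)+\lambda_{i-1}\|z-x\|$, $\ r=H_i/(\lambda_{i-1}-\lambda_i)$, $\ \delta=\sqrt{H_{i-1}}/4$
\State Let $V$ be the set of points of $\delta\mathbb Z^3$ within distance $r+4\delta$ of $x$
\State Draw $\lceil\sqrt{|V|}\,\rceil$ independent uniform points of $V$
\State Let $z_1$ minimize $\phi$ among $x$ and the drawn points that lie in $\Omega$
\State Call $z\in V\cap\Omega$ \emph{low} if $\phi(z)<\phi(z_1)$; let $U$ be the union of the closed grid cells with a low vertex
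\State Set $z_2=\mathrm{Descend}(i-1,z_1,\Omega)$; if $\|z_2-x\|\ge r$, return $z_2$
\State By graph search, find the connected component $\Omega'$ of $U$ that contains $z_2$
\State If $\Omega'$ contains a low point at distance at least $r$ from $x$, return that point
\State Let $z_3$ minimize $\phi$ among $z_2$ and the low points of $\Omega'$
\State Call $\mathrm{Descend}(i-1,z_3,\Omega\cap\Omega')$, which halts
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
Let $d\le3$. Suppose that $f$ has an $L$-Lipschitz gradient and satisfies Assumption 2, and let $T=L\Delta\epsilon^{-2}\ge1$. Let $i$ be the least integer with $H_i>T$. Then $\mathrm{Descend}(i,0,\R^3)$, applied after the above rescaling, finds an $\epsilon$-stationary point. It uses $\mathcal O(T^{3/4}\log^3(2T))$ evaluations of $f$ and $\nabla f$ in expectation.
\end{theorem}
\begin{proof} See Appendix D.\end{proof}

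One evaluation of a finite sum costs $n$ component queries. For fixed $n$ and $T\to\infty$, the total is $o(\sqrt n\,T)$. By Markov's inequality, twice the expected budget gives success with probability at least $1/2$.

\section{Conclusions}
For average-smooth nonconvex finite sums, the worst-case complexity in dimension eleven has the same order as in unbounded dimension. Thus no use of conjugacy, restarts or line searches can improve on the order of ProxSARAH under this assumption alone when $d\ge11$. In contrast, the order can be improved for smooth problems in at most three variables.

The smallest dimension in which Theorem \ref{thm:main} holds lies between $4$ and $11$, and we do not know its value. Our construction also does not give the matching finite-sum bound under individual smoothness, and it does not address the gradient dominant case.

\section*{Appendix}

\subsection*{A. Proofs of Lemmas \ref{lem:schedule} and \ref{lem:smooth}}

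\paragraph{Proof of Lemma \ref{lem:schedule}.}
A lock of rank $k$ is switched off in the first handover after the next move of level $k$. By (S1), a move of higher level is preceded by a move of level $k$, with only upward handovers in between. During its life, a lock of rank $k$ therefore sees at most one move of level $k$ and none of higher level. By alternation, that move acts on the register in which the lock is wide.

(i) A move of level $k$ and the handovers that follow it take time at most $\tau_k+3\sum_{h\le k}\tau_h\le7\tau_k$. By (S3), the first $J$ moves and their handovers take time at most
\[
7J\Big(\tau_1+\sum_{k\ge2}\frac{\tau_k}{N_{k-1}}\Big)\le CJ,
\]
because $R_{k+1}/N_{k-1}\le R_{k-1}^{-0.02}$. The same count shows that a copy of $W_k$ takes time at most $CN_k$.

(ii) Handovers do not overlap. Outside their middle windows, there is one guide and at most one lock of each rank. A middle window adds one guide and at most one lock.

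(iii) During the first window of a handover of level $k$, the guide gains amplitude $4\tau_k$. Thus $a^*\ge4\tau_k>R_k$, which gives positivity and the lower bounds.

For the upper bound, define a \emph{$k$-period} as follows. It starts at time $0$, or when a downward handover of level $k+1$ creates its guide. It ends with the middle window of the next handover of level $k+1$, or at time $t_J+1$ if there is none. On $[0,t_J+1]$, every guide or lock of rank at most $k$ lives within one $k$-period. By (S2), a period contains at most one copy of $W_k$ and one move of level $k+1$. Its length is therefore at most $CN_k+C\tau_{k+1}\le CR_k^{1.98}$.

The period begins with a guide of amplitude at most $R_k$ and no lock of rank at most $k$. Handovers of level at most $k$ conserve the total amplitude of the guide and these locks, and this total grows at rate at most $4$. Each of the amplitudes is thus at most $CR_k^{1.98}$. After time $t_J+1$ they are constant.

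(iv) The claim is clear for guides. While a lock of rank $k$ is alive, each coordinate of $\gamma(t)-\bar\gamma$ in its narrow register is bounded in absolute value by $\frac12\sum_{h<k}R_{h+1}\le R_k-1$. In its wide register, the bound is $\frac12\sum_{h\le k}R_{h+1}\le R_{k+1}-1$.

(v) The center of a live term has norm at most $t$. A term of rank $k\ge1$ is created after a completed move of level at least $k$, so $t\ge\tau_k$. It vanishes beyond distance $4\sqrt{2m}R_{k+1}\le\tau_k$ from its center. A term of rank $0$ vanishes beyond distance $2\sqrt{2m}R_0$. In both cases, $\rho(y)\le4mR_0t$ wherever the term is nonzero. Hence $\eta\rho(y)+1-2t\le0$, and the claim follows from (\ref{F}). \qed

\paragraph{Proof of Lemma \ref{lem:smooth}.}
Since $\int_0^u\theta\ge\max\{u-1,0\}$, we have $B\ge0$. Also $F(0)\le B(0)\le2$. The guides and locks sum to at most $R_0+4(t_J+1)$, and a funnel of rank $k$ is at most $4mR_{k+1}\le\tau_k\le t_J$. Lemma \ref{lem:schedule}(i) now bounds the gap.

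Consider a guide or lock of rank $k$. Its switching windows have length at least $R_k$. By Lemma \ref{lem:schedule}(iii), the $h$-th derivative of the product of its amplitude and switching factors is $\mathcal O(R_k^{1.98-h})$. A guide of rank $k$ moves only in a move of level $k+1$, during which $\|\gamma^{(h)}\|=\mathcal O(\tau_{k+1}^{1-h})$ for $h\ge1$. So the $h$-th derivatives in $(t,y)$ of the factor $X$ are $\mathcal O(R_k^{-h})$, for guides as well as locks. The product rule gives
\[
\|\nabla^qg\|=\mathcal O(R_k^{1.98-q})\qquad(q\ge1).
\]
The start of the first guide and the slowing of the last guide are exceptions, but each adds only $\mathcal O(1)$.

For a funnel of rank $k$, the cone factor is $\mathcal O(R_{k+1})$ on the support, and its derivatives of positive order are bounded. The $h$-th derivatives of the other factors are $\mathcal O(R_k^{-h})$. Hence $\|\nabla^qg\|=\mathcal O(1+R_k^{1.4-q})$ for $q\ge1$.

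Taking $q=1$ gives the gradient bound. For $q\ge2$, sum over the live terms, using Lemma \ref{lem:schedule}(ii) and $\sum_kR_k^{-0.02}<\infty$. Finally, all derivatives of $B$ of positive order are bounded. \qed

\subsection*{B. Proof of Lemma \ref{lem:gradient}}
Write $G=\sum_gg$. For every term $g$ and coordinate $i$, we have $\partial_{y_i}g\le0$ when $y_i\ge\gamma_i(t)$, and $\partial_{y_i}g\ge0$ when $y_i\le\gamma_i(t)$. For guides and locks, this follows from Lemma \ref{lem:schedule}(iv). For a funnel, it holds because the path rests at its center. The $y$-gradients therefore cannot cancel:
\begin{equation}\label{nocancel}
\|\nabla_yg\|\le\|\nabla_yG\|\qquad\text{for every term }g.
\end{equation}
With $\vartheta=\theta(\eta\rho(y)+1-2t)$, we also have
\[
\partial_tB=1-2\vartheta,\qquad \nabla_yB=\eta\vartheta\,y/\rho(y).
\]
Let $c_0=\min\{c_1,\eta/16\}$. Suppose that $g_\star(t,y)=0$ and $\|\nabla F(t,y)\|<c_0$. We reach a contradiction in each case.

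\medskip\noindent\textbf{Case 1: $t\le0$.} Here $\vartheta=1$, and the first guide is nondecreasing in $t$. Thus $\partial_tF\le-1$.

\medskip\noindent\textbf{Case 2: $0<t<1$.} Only the first guide is alive, and $\gamma=0$. Let $\chi$ be the value of its factor $X$, so that $\partial_tF=1-2\vartheta-4\chi$. If $\|y\|\le1$, then $\partial_tF\le-3$. Assume now that $\|y\|>1$. The vectors $\nabla_yB$ and $-\nabla_yG$ have matching signs in every coordinate, so both have norm below $c_0$. This gives $\vartheta\le2c_0/\eta\le1/8$, and hence $|1-4\chi|\le1/2$. By (\ref{wall}) and Lemma \ref{lem:schedule}(iii), $\|\nabla_yG\|\ge c_1\ge c_0$.

\medskip\noindent\textbf{Case 3: $t\ge1$ and all terms vanish at $(t,y)$.} Then $\nabla F=\nabla B$. If $\vartheta\le1/4$, we have $\partial_tF\ge1/2$. Otherwise $\eta\rho(y)>2t-1\ge1$, so $\|y\|\ge1$ and $\|\nabla_yF\|\ge\eta/8$.

\medskip
In the remaining cases, $t\ge1$ and some term is nonzero. By Lemma \ref{lem:schedule}(v), $\nabla B=(1,0)$. By (\ref{nocancel}), every term satisfies $\|\nabla_yg\|<c_0$.

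\medskip\noindent\textbf{Case 4: $t\le t_J$, outside the middle windows.} Exactly one guide $g$ is alive. Let $\chi$ be the value of its factor $X$. Then
\[
\partial_tg=4\chi-\langle\gamma'(t),\nabla_yg\rangle .
\]
The locks are constant in $t$. The time derivative of a funnel, if present, has absolute value at most $4mR_{k+1}\|\theta'\|_\infty/\tau_k=1/4$. Therefore $|1-4\chi|\le1/4+2c_0\le1/2$. By (\ref{wall}) and Lemma \ref{lem:schedule}(iii), $\|\nabla_yg\|\ge c_1\ge c_0$.

\medskip\noindent\textbf{Case 5: $t$ lies in the middle window of a handover of level $k$.} The funnel is fully on and constant in $t$. Let $D$ be its matrix. There are three regions.
\begin{itemize}
\item Suppose that $\|y-\gamma(t)\|\le1$. The factors $X$ of all old and new guides and locks equal $1$. The old and new amplitudes have the same sum, which grows at rate $4$, and the two switching factors add up to $1$. Hence $\partial_tF=-3$.
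\item Suppose that $\|y-\gamma(t)\|>1$ and $\|D^{-1}(y-\gamma(t))\|_\infty\le2$. The factor $X$ of the funnel equals $1$ and has zero gradient. The $y$-gradient of the funnel thus has norm $\|y-\gamma(t)\|/\rho(y-\gamma(t))\ge1/2$.
\item Suppose that $\|D^{-1}(y-\gamma(t))\|_\infty>2$. Both guides have rank at most $k$, so they vanish here, and so does any new lock. The only term that can vary with $t$ is the old lock, which is nonincreasing. Hence $\partial_tF\ge1$.
\end{itemize}

\noindent\textbf{Case 6: $t>t_J$.} Only $g_\star$ can vary with $t$, and it vanishes at $(t,y)$ together with its derivatives. Hence $\partial_tF=1$. \qed

\subsection*{C. Proof of Lemma \ref{lem:hiding}}

\paragraph{Step 1: later terms are hard to locate.} Let $g$ have index $j(g)\ge j+2$, and put
\[
l=l(j,g)=\max\{l_h:\ j<h<j(g)\}.
\]
By (S2), $j(g)-j\le N_l+1$. Moreover, $k(g)\le l_{j(g)-1}\le l$. We claim that, for every fixed point $x$,
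\begin{equation}\label{hit}
\Prob\big(g(x)\ne0\mid s_1,\dots,s_j\big)\le(16R_l/R_{l+1})^m=16^mR_l^{-2m/5}.
\end{equation}

Let $h$ be the last index with $j<h<j(g)$ and $l_h=l$, and let $I$ be the register used by move $h$. No later move up to and including move $j(g)$ changes register $I$ of $z_l$. Indeed, only move $j(g)$ could have level $l$, and it would use the other register. While $g$ is alive, the $I$-part of its center is therefore $s_h$ plus a vector that does not depend on $s_h$.

In register $I$, the term vanishes outside a cube of side $8R_l$ around its center. If $k(g)<l$, this follows from $R_{k(g)+1}\le R_l$. If $k(g)=l$, then $h=j(g)-1$, and $g$ is either a guide or is narrow in register $I$ by the definition of $D$. Since $s_h$ is uniform on a cube of side $R_{l+1}/2$, conditioning on all other secrets proves (\ref{hit}).

\paragraph{Step 2: a progress counter.} Fix the seed of the algorithm. Let it produce its output after $N\le J/(400p)$ queries, and let it continue with dummy queries afterward. A query $(i,x)$ \emph{hits} $g$ if $\omega_{ig}g(x)\ne0$. A term that is not hit has no effect on the answer.

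Put $b=\lceil1/(100p)\rceil$, so that $bp\le2$ and $N/b\le J/4$. Start a counter at $1$, and update it after each query as follows. If the query hits terms whose index exceeds the counter, set the counter to the largest such index. Otherwise, increase it by $1$ if $b$ queries have been made at its present value.

For $1\le j<J$, consider the \emph{$j$-th truncated run}, in which all terms of index greater than $j$ are deleted. In this run, the counter takes the value $j$ and keeps it for exactly $b$ queries. Let $\mathcal Q_j$ be the list of these queries, and let $\hat x_j$ be the output of the run. Both depend only on $s_1,\dots,s_j$ and on the weights of terms of index at most $j$.

We now test these queries against the full instance. Let $Y_j$ be the largest value of $j(g)-j$ over the terms $g$ with $j(g)\ge j+2$ that are hit by $\mathcal Q_j$ or satisfy $g(\hat x_j)\ne0$. Set $Y_j=0$ if there is no such term. Let $Z_j$ be the indicator that one of the first $b-1$ queries of $\mathcal Q_j$ hits a term of index $j+1$.

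\paragraph{Step 3: expected progress from lucky queries.} By Lemma \ref{lem:schedule}(ii), at most $4(l+1)+1\le9l$ terms of rank at most $l$ are alive at any given time. Condition on the variables that determine $\mathcal Q_j$ and $\hat x_j$. Group the terms by $l(j,g)$, and use (\ref{hit}) and the independence of the weights. This gives
\[
\E Y_j\le\sum_{l\ge1}9l\,(N_l+1)\,16^mR_l^{-2m/5}\,(1+bpR_l^\nu)\le81\cdot16^m\sum_{l\ge1}l\,R_l^{-0.02}\le\frac1{100},
\]
where we used $\nu\le2m/5-2$ and (\ref{base}).

If $l_j=1$, there are at most three terms of index $j+1$, all of rank at most $1$. In that case $\E Z_j\le3(b-1)p\le3/100$. By (S3) and (\ref{base}), at most $J/100$ indices $j<J$ have $l_j\ge2$. Therefore
\begin{equation}\label{luck}
\E\sum_{j<J}(Y_j+Z_j)\le J/20 .
\end{equation}

\paragraph{Step 4: the true run.} As long as the true counter is at most $j$, no term of larger index has been hit, so the true run agrees with the $j$-th truncated run. Hence, if the true counter takes the value $j<J$, the queries made at that value form an initial part of $\mathcal Q_j$. When the counter leaves $j$, either it increases by $1$ after exactly $b$ queries, or it increases by at most $Y_j+Z_j$. The first alternative occurs at most $N/b$ times before the output.

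Suppose that $g_\star(\hat x)\ne0$. If the counter has a value $j<J$ at the time of output, then $\hat x=\hat x_j$, and so $J-j\le1+Y_j$. Otherwise the counter has already reached $J$. In both cases,
\[
J-2\le N/b+\sum_{j<J}(Y_j+Z_j).
\]
Since $J\ge8$ and $N/b\le J/4$, the sum is at least $J/2$. By (\ref{luck}) and Markov's inequality, this has probability at most $1/10$. Averaging over the seed completes the proof. \qed

\subsection*{D. Proof of Theorem \ref{thm:three}}
We prove by induction on $i$ that, given an $i$-trap, the procedure halts at a $1$-stationary point or returns a point satisfying (\ref{contract}).

For $i=0$, suppose that $\|\nabla f(x)\|>1$. At distance $s\le1$ from $x$ along the negative gradient, the value of $f$ is at most $f(x)-s+s^2/2\le f(x)-s/2$. The segment thus lies in $S_0(x)$, and its endpoint satisfies (\ref{contract}).

Let $i\ge1$ and $h=H_{i-1}\ge1/4$. By the choice of $r$, every $z\in\Omega$ with $\phi(z)\le f(x)$ and $\|z-x\|\ge r$ satisfies (\ref{contract}). The triangle inequality gives
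\begin{equation}\label{triangle}
\phi(z')-\phi(z)\le f(z')+\lambda_{i-1}\|z'-z\|-f(z).
\end{equation}
Thus $S_{i-1}(z)\subseteq S_i(x)$ whenever $\phi(z)\le f(x)$. In particular, $\Omega$ is an $(i-1)$-trap for $z_1$. Unless the first recursive call halts, it returns $z_2\in\Omega$ with $\phi(z_2)\le\phi(z_1)-h$. Both return statements are therefore valid.

We next record a rounding property.
\begin{quote}
$(*)$ Let $z\in\Omega$ satisfy $\phi(z)\le\phi(z_1)-h$ and $\|z-x\|\le r+2\delta$. Then every grid cell containing $z$ has a low vertex $z'$ with $\phi(z')<\phi(z)+h$.
\end{quote}
Indeed, $z$ is a convex combination of the vertices of the cell, so some vertex $z'$ has $\langle\nabla f(z),z'-z\rangle\le0$. On the segment from $z$ to $z'$,
\[
\phi\le\phi(z)+\tfrac32\delta^2+\tfrac{\sqrt3}4\delta<\phi(z)+h\le\phi(z_1)\le f(x).
\]
The segment lies in $S_i(x)$, so $z'\in\Omega$. Also $z'\in V$, and thus $z'$ is low.

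If $\|z_2-x\|<r$, then $z_2\in U$ by $(*)$, so $\Omega'$ is well defined. Suppose that the last line is reached. Then $\Omega'$ lies within distance $r+\sqrt3\delta$ of $x$. Consider a path in $S_{i-1}(z_3)$ that starts in $\Omega\cap\Omega'$. By (\ref{triangle}), we have $\phi\le\phi(z_3)\le\phi(z_1)-h$ along it, so it stays in $\Omega$. By $(*)$, it stays in $U$, and hence in $\Omega'$, as long as its distance from $x$ is at most $r+2\delta$. It therefore never reaches that distance. This shows that $\Omega\cap\Omega'$ is an $(i-1)$-trap for $z_3$.

If the second recursive call returned a point $z_4$, then $z_4\in\Omega\cap\Omega'$ and $\phi(z_4)\le\phi(z_3)-h$. By $(*)$, the set $\Omega'$ would contain a low point at which $\phi<\phi(z_3)$, contrary to the choice of $z_3$. So this call halts, which completes the induction. At the top level, (\ref{contract}) is impossible because $H_i>T$. The algorithm thus finds a $1$-stationary point.

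It remains to count evaluations. We have $r=4i(i+1)H_i$, so $|V|=\mathcal O(i^68^i)$. Order $V\cap\Omega$ by the value of $\phi$. There can be $s$ or more low points only if none of the first $s$ points was drawn, which has probability at most $\exp(-s/\sqrt{|V|})$. The expected number of low points is therefore at most $\sqrt{|V|}$. The graph search makes $\mathcal O(1)$ evaluations per low point.

Let $Q_i$ be the largest expected cost of a call at depth $i$, over all valid inputs. Then $Q_0=1$ and
\[
Q_i\le2Q_{i-1}+\mathcal O(i^38^{i/2}).
\]
Since $\sqrt8>2$, we get $Q_i=\mathcal O(i^38^{i/2})=\mathcal O(i^3H_i^{3/4})$. Finally $H_i\le4T$, which gives the stated bound. \qed

\end{document}
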